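# The Price of Common Noise in Linear-Quadratic Large-Population Systems with Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much it costs a linear-quadratic population to make its control average random. The $N$ agents have independent noises, interact through the control average, and observe only their own states, through nondegenerate noise. The control penalty is coercive, and all square-integrable decentralized strategies are allowed. For Lipschitz normalized input and output matrices, the mean absolute fluctuation of the control average at average cost $\mathcal J$ is at most $c_\delta N^{-1/2}\exp\{(\Gamma^{2/3}+\delta)\mathcal J^{1/3}\}$, where $\Gamma$ is an explicit gain and $\delta>0$ is arbitrary. If $\Gamma>0$, the least cost of a fluctuation of order one is $(1+o(1))(\log N)^3/(8\Gamma^2)$. With any larger constant, the agents can give the control average any limiting law on a final time interval. For time-invariant systems of relative degree $r$, the least cost has order $(\log N)^{2r+1}$. As an application, we consider approximate Nash equilibria against fixed control processes, with vanishing error and subcritical cost. If the consistency system is uniquely solvable, their control averages converge to its solution.

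**Keywords:** Linear-quadratic mean-field game; Partial observation; Control average; Common noise; Law of large numbers; $\varepsilon$-Nash equilibrium.

## 1 Introduction

Mean-field game theory, initiated in [2,3], replaces the aggregate of a large population by a limit. When all noises are independent, this limit is normally taken to be deterministic. Li, Li and Wu [1] use this approach for a linear-quadratic (LQ) system in which the control average enters every agent's dynamics, while each agent sees only a noisy measurement of its own state. They freeze the control average, solve the resulting filtering and control problem, and obtain an $\varepsilon$-Nash equilibrium. Their control average has a deterministic limit because the filters of the frozen problem are independent.

In the actual $N$-agent system the observations are not independent. Every agent contributes to the control average, and every agent observes its effect. The population can therefore feed the small fluctuations of this average back into itself. This leads to our question: **what is the least cost at which the agents can keep the control average random, and so create a common noise of their own?** For independent controls, the cost per agent would have to be of order $N$. We show that, when the average affects the observations, a power of $\log N$ is both sufficient and necessary.

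The closest earlier results concern propagation of chaos with irregular drifts. Lacker [4] treats bounded, measurable, path-dependent drifts. Rates are obtained under sub-Gaussian bounds in [5], under transport inequalities in [6], and for linear growth on short time intervals in [7]. Heterogeneous systems are studied in [8]. These results place bounds on the interaction coefficients. In our problem those coefficients are the strategies, which may change arbitrarily with $N$. Only their average second moment under the $N$-agent law is controlled.

For fully observed games with compact action sets, Lacker [9] and Djete [10] describe the limits of closed-loop equilibria, which may be random. Rates for monotone games of controls appear in [11]. Signalling through a controlled plant goes back to Witsenhausen [12]; see [13] for a recent LQ study. The generation of common randomness is studied in [14], with communication measured in bits. To our knowledge, the control cost of breaking the law of large numbers has not been determined before.

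We work under the assumptions of [1], with uniformly nondegenerate observation noise and control weight. Our contributions are as follows.

- For Lipschitz normalized input and output matrices, we prove a law of large numbers that holds uniformly over all decentralized strategies. It needs no symmetry, linearity or continuity. At bounded cost it has the rate $N^{-1/2}$ in first moment, although it fails in mean square.
- In the same setting, suppose that $\Gamma(t)=\int_0^t|H^{-1}F\widetilde BR^{-1/2}|\,ds$ is positive. Then the least cost of a fluctuation of order one by time $t$ is asymptotic to $(\log N)^3/(8\Gamma(t)^2)$. Affine strategies attain this value. With any larger constant, the control average after time $t$ can have any prescribed limiting law.
- For time-invariant systems of relative degree $r$, the least cost has order $(\log N)^{2r+1}$. We do not identify the constant for $r\ge2$.
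- We deduce a converse to the $\varepsilon$-Nash theorem of [1] for equilibria of subcritical cost, assuming that the consistency condition (CC) system is uniquely solvable. No monotonicity is needed.

Section 2 formulates the problem, proves the fluctuation bound and gives the matching construction. Section 3 treats $\varepsilon$-Nash equilibria. Section 4 evaluates the threshold in a cash management model, and Section 5 concludes.

## 2 The Control Average under Partial Observation

### 2.1 Preliminaries and Problem Formulation

Fix $T>0$ and $N\ge2$. Let $W_i,\widetilde W_i$, $1\le i\le N$, be independent $n$-dimensional Brownian motions on a filtered probability space satisfying the usual conditions. A bar denotes an average over agents, as in $\bar u=N^{-1}\sum_iu_i$. We write $\|\cdot\|_t$ for the norm of $L^2(0,t)$ and put $\|\cdot\|=\|\cdot\|_T$. Coefficient matrices carry the operator norm. Positive constants $c,c_\delta$ may change from line to line, but never depend on $N$ or on the strategies.

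The state, observation and cost of agent $i$ are those of [1]:

$$dX_i=[AX_i+Bu_i+\widetilde Bu^{(N,-i)}]dt+\sigma dW_i,\qquad X_i(0)=x,\tag{1}$$

$$dV_i=[FX_i+G]dt+Hd\widetilde W_i,\qquad V_i(0)=0,\tag{2}$$

$$\mathcal J_i=\frac12\mathbb E\Big\{\int_0^T\Big[\langle QX_i,X_i\rangle+\big|R^{1/2}(u_i-Ku^{(N,-i)})\big|^2\Big]dt+\langle MX_i(T),X_i(T)\rangle\Big\}.\tag{3}$$

Here $X_i,V_i\in\mathbb R^n$ and $u_i\in\mathbb R^k$. With $\nu=N/(N-1)$,

$$u^{(N,-i)}=\frac1{N-1}\sum_{j\ne i}u_j=\bar u-\frac{u_i-\bar u}{N-1}=\nu\bar u-\frac{u_i}{N-1}.\tag{4}$$

The following assumptions hold throughout.

**(A1)** $A,B,\widetilde B,\sigma,F,G,H,H^{-1}$ are bounded measurable functions of time.

**(A2)** $Q,R,R^{-1}$ are bounded measurable functions of time, with $Q\ge0$ and $R>0$. The matrices $M\ge0$ and $K$ are constant, and $I-K$ is invertible.

Define the normalized output and input matrices $C=H^{-1}F$ and $D=\widetilde BR^{-1/2}$. We also assume one of the following.

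**(A3)** $C$ and $D$ are Lipschitz. In this case put $r=1$ and $S=CD$.

**(A3′)** $A,C,D$ are constant, and there is a least integer $r\ge1$, the relative degree, with $S:=CA^{r-1}D\neq0$.

In both cases set

$$\Gamma(t)=\int_0^t|S(s)|^{1/r}ds.$$

**Definition 2.1.** A strategy set $\boldsymbol u=(u_1,\dots,u_N)$ of progressively measurable processes is *admissible* if $\mathbb E\|u_i\|^2<\infty$ and each $u_i$ is progressively measurable for the augmented filtration of the process $V_i$ given by (1)–(2). Its average cost is $\mathcal J=N^{-1}\sum_i\mathcal J_i$.

The price of common noise is the value of the following problem.

**Problem (PCN).** For $t\in(0,T]$ and $y>0$, determine

$$\mathcal P_N(t,y)=\inf\{\mathcal J:\ \boldsymbol u\text{ is admissible and }\mathbb E\|\bar u-\mathbb E\bar u\|_t\ge y\}.$$

We need two preparatory lemmas. Put $\phi_i=R^{1/2}u_i$ and

$$\mathcal E=1+\frac1N\sum_i\mathbb E\|\phi_i\|^2,\qquad\mathcal D=\frac1N\sum_i\mathbb E\|\phi_i-\bar\phi\|^2.$$

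**Lemma 2.1.** We have $\mathbb E\|\bar\phi\|^2\le c\mathcal J$. There is $N_0$ such that, for $N\ge N_0$,

$$\mathcal D\le(2+c/N)\mathcal J,\qquad\mathcal E\le c(1+\mathcal J).$$

Conversely, the control term of $\mathcal J$ is at most $(\frac12+\frac cN)\mathcal D+c\mathbb E\|\bar\phi\|^2$.

**Proof.** Let $K_R=R^{1/2}KR^{-1/2}$. By (4),

$$R^{1/2}(u_i-Ku^{(N,-i)})=\Big(I+\frac{K_R}{N-1}\Big)(\phi_i-\bar\phi)+(I-K_R)\bar\phi.$$

Square and sum over $i$. The cross terms cancel, and both $K_R$ and $(I-K_R)^{-1}$ are bounded. ∎

Let $\Pi$ solve the filtering Riccati equation

$$\dot\Pi=A\Pi+\Pi A^\top-\Pi C^\top C\Pi+\sigma\sigma^\top,\qquad\Pi(0)=0.$$

Let $\Phi$ and $\Psi$ be the transition matrices of $A$ and $\widetilde A=A-\Pi C^\top C$. Define

$$(\mathcal Lv)(t)=\int_0^t\mathcal L(t,s)v(s)ds,\qquad\mathcal L(t,s)=C(t)\Psi(t,s)D(s).$$

Duhamel's formula gives $\Psi(t,s)=\Phi(t,s)-\int_s^t\Psi(t,z)(\Pi C^\top C)(z)\Phi(z,s)dz$. Hence, under either (A3) or (A3′),

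$$\mathcal L(t,s)=\frac{(t-s)^{r-1}}{(r-1)!}S(s)+O((t-s)^r).\tag{5}$$

We pass $V_i$ through the Kalman filter of the uncontrolled system:

$$dY_i=H^{-1}(dV_i-Gdt)-C\hat x_idt,\qquad d\hat x_i=A\hat x_idt+\Pi C^\top dY_i,$$

with $Y_i(0)=0$ and $\hat x_i(0)=x$. These linear equations can be solved in either direction, so $Y_i$ and $V_i$ generate the same filtration. Let $\beta_i$ be the process $Y_i$ obtained when all controls vanish. The $\beta_i$ are independent standard Brownian motions.

**Lemma 2.2.** For all square-integrable controls,

$$dY_i=(b_i+\nu\mathcal L\bar\phi)dt+d\beta_i,\qquad b_i(t)=C(t)\int_0^t\Psi(t,s)\Big(B-\frac{\widetilde B}{N-1}\Big)u_i\,ds.\tag{6}$$

If $\boldsymbol u$ is admissible, then $(\beta_i)_i$ is a Brownian motion in the filtration of $Y=(Y_i)_i$.

**Proof.** We have $dY_i=C(X_i-\hat x_i)dt+d\widetilde W_i$ and

$$d(X_i-\hat x_i)=[\widetilde A(X_i-\hat x_i)+Bu_i+\widetilde Bu^{(N,-i)}]dt+\sigma dW_i-\Pi C^\top d\widetilde W_i.$$

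Linearity and (4) give (6).

For the second claim, stack the agents and let $X^0$ be the uncontrolled state. We use the following case of [17, Theorem 12.7]. Suppose that $dO=(FX^0+g)dt+Hd\widetilde W$, where $g$ is a bounded nonanticipative functional of $O$. Then the conditional mean of $X^0$ given $O$ is the Kalman filter applied to $O-\int g\,dt$. The innovation, which is $\beta$, is a Brownian motion in the filtration of $O$.

The process $V$ has this form with $g=G+F(X-X^0)$. By admissibility, $X-X^0$ is a nonanticipative functional of $V$, so $\beta$ is adapted to $V$. Set $g$ to zero after $|X-X^0|$ first reaches $p$, and call the resulting observation $O^p$. It agrees with $V$ up to that time, so the quoted result applies to $O^p$. Thus $\beta(t)-\beta(s)$ is independent of $O^p|_{[0,s]}$. Almost surely $O^p=V$ for all large $p$, and the independence passes to the limit. ∎

### 2.2 The Fluctuation Bound

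The derivation has three steps. We first solve a deterministic growth problem. We then study independent agents exposed to a small common drift. Finally, we reduce an arbitrary strategy set to that situation.

**Step 1: A deterministic growth problem**

For $\alpha\ge0$, define

$$\Lambda(\alpha)=\sup\Big\{\tfrac12\log(1+\|\mathcal Lv\|^2):\ v\in L^2(0,T),\ \int_0^T\frac{|v(t)|^2}{1+\|\mathcal Lv\|_t^2}dt\le\alpha^2\Big\}.$$

Suppose that $v\in L^2(0,t)$ satisfies $|v(s)|\le a(s)(\epsilon^2+\|\mathcal Lv\|_s^2)^{1/2}$ on $[0,t]$, where $\epsilon>0$ and $\|a\|_t\le\alpha$. Extending $v/\epsilon$ by zero, we obtain

$$\|\mathcal Lv\|_t<\epsilon e^{\Lambda(\alpha)},\qquad\|v\|_t\le\alpha\epsilon e^{\Lambda(\alpha)}.\tag{7}$$

**Lemma 2.3.** (i) Under (A3), for every $\delta>0$,

$$\Lambda(\alpha)\le(\Gamma(T)^{2/3}+\delta)(\alpha^2/2)^{1/3}+c_\delta.$$

(ii) Under (A3′), $\Lambda(\alpha)\le c\alpha^{2/(2r+1)}+1$.

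**Proof.** Take a competitor $v$. Put $h(t)=(1+\|\mathcal Lv\|_t^2)^{1/2}$ and $a=|v|/h$, so that $\|a\|\le\alpha$.

(i) Set

$$y(t)=\frac1{h(t)}\int_0^t\Psi(t,s)Dv\,ds,\qquad\lambda=\frac{\dot h}h=\frac12|Cy|^2,\qquad\Lambda_v=\int_0^T\lambda\,dt=\log h(T).$$

Then $\dot y=(\widetilde A-\lambda I)y+Dv/h$, so $\frac12\frac d{dt}|y|^2+\lambda|y|^2\le c(|y|^2+a^2)$. Gronwall's inequality gives $\int_0^T\lambda|y|^2dt\le c\alpha^2$. Differentiating $\lambda$ gives

$$\dot\lambda+2\lambda^2\le\sqrt{2\lambda}\,(|S|a+c|y|).$$

Let $\delta<1$, divide by the Lipschitz function $g=|S|+\delta$, and integrate. Since $\lambda(0)=0$ and $\lambda\ge0$, integration by parts shows $\int_0^T\dot\lambda/g\,dt\ge-c_\delta\Lambda_v$. By the Cauchy–Schwarz inequality,

$$\frac{2\Lambda_v^2}{\Gamma(T)+\delta T}\le2\int_0^T\frac{\lambda^2}g\,dt\le\sqrt{2\Lambda_v}\,\alpha+c_\delta(\Lambda_v+\alpha).$$

If $\Lambda_v$ exceeds a constant depending on $\delta$, this implies

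$$\sqrt2(1-\delta)\Lambda_v^{3/2}\le(1+\delta)(\Gamma(T)+\delta T)\alpha.$$

Since $\delta$ is arbitrary, (i) follows.

(ii) Let $J=\lfloor\log_2h(T)\rfloor$, and assume $J\ge1$. Let $t_j$ be the first time at which $h=2^j$, so that $t_0=0$. Put $d_j=t_j-t_{j-1}$ and $\alpha_j^2=\int_{t_{j-1}}^{t_j}a^2dt$. By (5), on $[t_{j-1},t_j]$,

$$|\mathcal Lv|\le c\sum_{l=1}^j(t_j-t_{l-1})^{r-1}2^l\sqrt{d_l}\,\alpha_l.$$

The integral of $|\mathcal Lv|^2$ over this interval equals $\frac34 4^j$. Therefore

$$1\le c\sum_{l=1}^j2^{l-j}(t_j-t_{l-1})^r\alpha_l.$$

Choose $q\in(0,1)$ with $q^{r+1}=2/3$, and set $d_j^*=\sum_{l\le j}q^{j-l}d_l$ and $(\alpha_j^*)^2=\sum_{l\le j}q^{2(j-l)}\alpha_l^2$. Then $t_j-t_{l-1}\le q^{l-j}d_j^*$ and $\alpha_l\le q^{l-j}\alpha_j^*$. Summing a geometric series gives $1\le c(d_j^*)^r\alpha_j^*$.

Also $\sum_jd_j^*\le c$ and $\sum_j(\alpha_j^*)^2\le c\alpha^2$. Hence some $j\le J$ satisfies both $d_j^*\le c/J$ and $(\alpha_j^*)^2\le c\alpha^2/J$. Thus $J^{r+1/2}\le c\alpha$. ∎

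**Step 2: Independent agents under a small common drift**

We now work on $C([0,T];\mathbb R^n)^N$, with coordinate process $Y$ and its filtration $(\mathcal F_t)$ augmented by the Wiener-null sets. A law *has drift* $a$ if $\|a\|<\infty$ almost surely and $Y-\int a\,dt$ is a Brownian motion. We use three standard facts; see [17, Chapter 7] and [18, Chapter III].

- **(F1)** A bounded drift determines a unique law, which is equivalent to Wiener measure.
- **(F2)** Any law with drift $a$ is absolutely continuous with respect to Wiener measure, and its density process satisfies $d\Theta=\Theta\langle a,dY\rangle$. Hence two laws whose drifts agree and are bounded up to a stopping time $\tau$ agree on $\mathcal F_\tau$.
- **(F3)** Suppose that $Y_i$ has a bounded drift depending only on $Y_i$, and let $w_i$ be its martingale part. Then every square-integrable function of $Y_i$ is a constant plus a stochastic integral against $w_i$, with integrand predictable for $Y_i$.

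Fact (F3) does not require a strong solution. It extends coordinatewise to Hilbert-valued functions.

Let $\mathbb Q$ be a law under which every $Y_i$ is as in (F3). Let $\widehat{\mathbb P}$ be obtained by adding one bounded progressively measurable process $\vartheta$ to all $N$ drifts. This process may depend on all coordinates. Assume

$$\|\vartheta\|\le\rho\le\tfrac14,\qquad\text{and put }q=(1-\rho)^{-1}.$$

Let $f_i=f_i(Y_i)$ take values in a separable Hilbert space and have all moments. Write

$$f_i=\mathbb E_{\mathbb Q}f_i+\int_0^TZ_i\,dw_i,\qquad\varsigma^2=\frac1N\sum_i\widehat{\mathbb E}|f_i-\widehat{\mathbb E}f_i|^2.$$

The integrands $Z_i$ are measured in the Hilbert–Schmidt norm. The first estimate below is the usual a priori estimate for a linear backward equation, as in [19]. Its use here is that all moments are taken under $\widehat{\mathbb P}$.

**Lemma 2.4.** (i) We have $N^{-1}\sum_i\widehat{\mathbb E}\|Z_i\|^2\le q^2\varsigma^2$ and

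$$\bar f=\mathbb E_{\mathbb Q}\bar f+\mathcal M+\int_0^T\bar Z\vartheta\,dt,\qquad\widehat{\mathbb E}\mathcal M=0,\quad\widehat{\mathbb E}|\mathcal M|^2\le\frac{q^2\varsigma^2}N.\tag{8}$$

(ii) There is a random variable $\mathcal N\ge0$ with $\widehat{\mathbb E}\mathcal N^2\le4\varsigma^2/N$ such that

$$|\bar f-\widehat{\mathbb E}\bar f|\le4\rho\varsigma+\mathcal N.$$

**Proof.** The Burkholder–Davis–Gundy inequality shows that $\|Z_i\|$ has all moments under $\mathbb Q$. The same holds under $\widehat{\mathbb P}$, since the Girsanov density has all moments.

The processes $\hat w_i=w_i-\int\vartheta\,dt$ are independent $\widehat{\mathbb P}$-Brownian motions. The integral $\int Z_id\hat w_i$ equals $f_i-\int Z_i\vartheta\,dt$ minus its $\widehat{\mathbb P}$-mean. Itô's isometry therefore gives

$$(\widehat{\mathbb E}\|Z_i\|^2)^{1/2}\le(\widehat{\mathbb E}|f_i-\widehat{\mathbb E}f_i|^2)^{1/2}+\rho(\widehat{\mathbb E}\|Z_i\|^2)^{1/2}.$$

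This proves (i), with $\mathcal M=N^{-1}\sum_i\int Z_id\hat w_i$, because these integrals are orthogonal.

For (ii), observe that $Z_i$ is again a Hilbert-valued function of $Y_i$ with all moments. Put $f_i^0=f_i$, and let $f_i^{j+1}$ be the integrand representing $f_i^j$. Let $\mathcal M_j$ be the term $\mathcal M$ in (8) for the family $(f_i^j)_i$. By induction,

$$\frac1N\sum_i\widehat{\mathbb E}|f_i^{j+1}|^2\le q^{2j+2}\varsigma^2,\qquad\widehat{\mathbb E}|\mathcal M_j|^2\le\frac{q^{2j+2}\varsigma^2}N.$$

Let $\Delta_j=|\bar f^j-\widehat{\mathbb E}\bar f^j|$. Subtracting the mean in (8) gives

$$\Delta_j\le|\mathcal M_j|+\rho|\bar f^{j+1}|+\rho q^{j+1}\varsigma\le|\mathcal M_j|+\rho\Delta_{j+1}+2\rho q^{j+1}\varsigma.$$

Since $\rho q\le1/3$, we have $\rho^j\Delta_j\to0$ in $L^2(\widehat{\mathbb P})$. Iteration proves (ii) with $\mathcal N=\sum_{j\ge0}\rho^j|\mathcal M_j|$, because $q/(1-\rho q)\le2$. ∎

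**Step 3: Localization of an arbitrary strategy set**

A strategy may be cheap in the actual system and very expensive under a product law. The main task is to choose a comparison law under which its energy remains controlled.

**Proposition 2.1.** For $0<\delta\le1/2$, every admissible strategy set satisfies

$$\mathbb E\|\bar\phi-\mathbb E\bar\phi\|\le\frac{c_\delta\,\mathcal E^6}{\sqrt N}\exp\big\{(1+2\delta)\Lambda(\sqrt{\mathcal D}+17)\big\}.$$

**Proof.** Put $\alpha=\sqrt{\mathcal D}+17$ and $\Lambda=\Lambda(\alpha)$. We may assume

$$N^{1-\delta}\ge c_*\mathcal E^5e^{2\Lambda},\tag{9}$$

where $c_*\ge1$ depends only on $\delta$ and is chosen below. Indeed, if (9) fails, then $\sqrt N\le c_*\mathcal E^5e^{(1+2\delta)\Lambda}$, and the trivial bound $\sqrt{\mathcal E}$ suffices. In particular, $N\ge\mathcal E$. Set

$$\rho=\frac1{4\sqrt{\mathcal E}},\qquad\epsilon=\rho e^{-\Lambda},\qquad\ell=\frac{N^2\epsilon^2}{100\,\mathcal E^2}.$$

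*(a) The comparison laws.* Represent $\phi_i$, up to a $dt\otimes d\mathbb P$-null set, as a nonanticipative Borel functional of $Y_i$. Denote the law of $Y$ again by $\mathbb P$. Its drift is given by (6). With $\inf\emptyset=\infty$, let

$$\tau_i=\inf\{t:\|\phi_i\|_t^2\ge\ell\},\qquad\psi_i=\phi_i\mathbf 1_{[0,\tau_i)}.$$

Then $\|\psi_i\|^2\le\ell$. Let $b_i'$ be the drift $b_i$ computed from the control $R^{-1/2}\psi_i$. It is bounded and depends only on $Y_i$.

For deterministic $m\in L^2$, let $\mathbb Q^m$ have drifts $b_i'+\nu\mathcal Lm$, and put $\mathcal T(m)=\mathbb E_{\mathbb Q^m}\bar\psi$. As in [4], Girsanov's theorem and Pinsker's inequality give

$$\|\mathcal T(m)-\mathcal T(m')\|_t^2\le\ell\nu^2\|\mathcal L(m-m')\|_t^2\le c\ell\int_0^t\|m-m'\|_s^2ds.$$

An iterate of $\mathcal T$ is thus a contraction. Let $m$ be the fixed point and put $\mathbb Q=\mathbb Q^m$. Define

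$$v=\nu(\bar\psi-m),\qquad\tau_0=\inf\{t:\|\mathcal Lv\|_t\ge\rho\},\qquad\tau=T\wedge\min_{0\le i\le N}\tau_i.$$

Let $\widehat{\mathbb P}$ be as in Step 2, with $\vartheta=\mathbf 1_{[0,\tau]}\mathcal Lv$. Its drift agrees with (6) up to $\tau$. By (F2),

$$\widehat{\mathbb P}=\mathbb P\quad\text{on }\mathcal F_\tau.\tag{10}$$

The energy not accounted for by (10) is

$$\mathcal R(t)=\frac1N\sum_i\widehat{\mathbb E}\int_{t\wedge\tau}^t|\psi_i|^2ds.$$

This function is continuous and vanishes at zero. We will prove that $\mathcal R(t)\le1$ implies $\mathcal R(t)\le1/2$.

*(b) A pathwise estimate.* Fix $t$ with $\mathcal R(t)\le1$. By (10),

$$\frac1N\sum_i\widehat{\mathbb E}\|\psi_i\|_t^2\le\mathcal E,\qquad\frac1N\sum_i\widehat{\mathbb E}\|\psi_i-\bar\psi\|_t^2\le\mathcal D+1.\tag{11}$$

Apply Lemma 2.4 to $f_i=\psi_i|_{[0,t]}\in L^2(0,t)$. We have $\varsigma^2\le\mathcal E$. By part (ii), the standard deviation of $\bar f$ is at most $4\rho\varsigma+2\varsigma/\sqrt N\le3$. Splitting $f_i$ into $f_i-\bar f$ and $\bar f$ then gives $\varsigma^2\le\mathcal D+10$.

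Next apply part (ii) to the family $(Z_i)_i$. We obtain

$$\|\bar Z\|\le q(1+4\rho)\varsigma+\mathcal N\le\sqrt{\mathcal D}+6+\mathcal N,\qquad\widehat{\mathbb E}\mathcal N^2\le\frac{8\mathcal E}N.\tag{12}$$

The term $\mathcal M\in L^2(0,t)$ in (8) satisfies $\widehat{\mathbb E}\|\mathcal M\|_t^2\le2\mathcal E/N$.

Regard $\bar Z$ as a kernel $\bar Z(s,s')$, where $s'$ is the integration variable. Since $\psi_i$ is adapted, this kernel vanishes for almost all $s'>s$. Put $z(s)=\|\bar Z(s,\cdot)\|$. Then $\|z\|_t=\|\bar Z\|$, and (8) gives

$$|v(s)|\le\nu|\mathcal M(s)|+\nu z(s)\|\mathcal Lv\|_s\qquad\text{for almost all }s\le t.$$

Suppose $\mathcal N\le1$, and take any positive $\epsilon'\ge\|\mathcal M\|_t$. Since $\mathcal D\le N-1$, the function $a=\nu(|\mathcal M|/\epsilon'+z)$ satisfies $\|a\|_t\le\nu(\sqrt{\mathcal D}+8)\le\alpha$. Thus (7) applies with $\epsilon'$. Letting $\epsilon'$ decrease to $\|\mathcal M\|_t$, we get

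$$\|\bar\psi-m\|_t\le\alpha e^\Lambda\|\mathcal M\|_t\quad\text{on }\{\mathcal N\le1\}.\tag{13}$$

Taking $\epsilon'=\epsilon$ instead shows that $\tau_0>t$ outside the event

$$\mathcal B=\{\mathcal N>1\}\cup\{\|\mathcal M\|_t>\epsilon\},\qquad\text{where }\ \widehat{\mathbb P}(\mathcal B)\le\frac{10\mathcal E}{N\epsilon^2}.\tag{14}$$

*(c) The energy after $\tau$.* Let $g_i=\|\psi_i\|_t^2$, so that $g_i\le\ell\le N^2$. We first claim that

$$\Xi:=\frac1{N^2}\sum_{i\ne j}\widehat{\mathbb E}[g_ig_j]\le c_\delta N^\delta\mathcal E^2.\tag{15}$$

We use a partial change of measure, as in [4]. Starting from $\widehat{\mathbb P}$, remove the drift $\vartheta$ from coordinates $i$ and $j$ only. By (F1), the pair $(Y_i,Y_j)$ then has its product law under $\mathbb Q$. Since $\|\vartheta\|\le1/4$, each moment of this density and of its reciprocal is bounded by a constant depending only on its order. For $p>1$, Hölder's inequality gives

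$$\widehat{\mathbb E}[g_ig_j]\le c_p\|g_i\|_{L^p(\mathbb Q)}\|g_j\|_{L^p(\mathbb Q)},$$

$$\|g_i\|_{L^p(\mathbb Q)}\le c_p\|g_i\|_{L^{p^2}(\widehat{\mathbb P})}\le c_pN^{2(1-p^{-2})}(1+\widehat{\mathbb E}g_i).$$

Choose $p$ with $4(1-p^{-2})=\delta$. Summing and using (11) proves (15).

Outside $\mathcal B$, the inequality $\tau<t$ forces $\tau=\tau_j$ for some $j\ge1$. On $\{\tau=\tau_j<t\}$ we have $g_j=\ell$ almost surely. This holds under $\mathbb P$ because $\|\phi_j\|<\infty$, and hence under $\widehat{\mathbb P}$ by (10). Moreover, $\psi_j$ vanishes after $\tau$ on this event. Consequently,

$$\mathcal R(t)\le\widehat{\mathbb E}[\bar g\mathbf 1_{\mathcal B}]+\frac1{N\ell}\sum_{i\ne j}\widehat{\mathbb E}[g_ig_j].$$

We also have $\widehat{\mathbb E}\bar g^2\le\ell\mathcal E/N+\Xi$. Put $\omega=\Xi\mathcal E^2/(N\epsilon^2)$. The Cauchy–Schwarz inequality and (14) yield

$$\mathcal R(t)\le\big(\tfrac1{10}+10\omega\big)^{1/2}+100\omega.$$

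By (15), $\omega\le c_\delta N^{\delta-1}\mathcal E^5e^{2\Lambda}$. Choose $c_*$ in (9) so that $\omega\le10^{-3}$. Then $\mathcal R(t)\le1/2$. By continuity, this bound holds on all of $[0,T]$.

*(d) Conclusion.* We may now use (b) with $t=T$. Markov's inequality, (10) and (14) give

$$\mathbb P(\tau<T)\le\frac{N\mathcal E}\ell+\widehat{\mathbb P}(\mathcal B)\le\frac{c\mathcal E^4e^{2\Lambda}}N.$$

Taking expectations in (8) shows $\|m\|\le2\sqrt{\mathcal E}$. On $\{\tau=T\}$ we have $\bar\phi=\bar\psi$ in $L^2$, and the two laws agree there. Hence (11)–(13) imply

$$\mathbb E\|\bar\phi-m\|\le\alpha e^\Lambda\widehat{\mathbb E}\|\mathcal M\|+c\sqrt{\mathcal E}\Big(\widehat{\mathbb P}(\mathcal N>1)^{1/2}+\mathbb P(\tau<T)^{1/2}\Big)\le\frac{c\mathcal E^{5/2}e^\Lambda}{\sqrt N}.$$

Finally, $\mathbb E\|\bar\phi-\mathbb E\bar\phi\|\le2\mathbb E\|\bar\phi-m\|$. ∎

**Theorem 2.1.** Let (A1) and (A2) hold, and fix $t\in(0,T]$. The following bounds hold for every $N\ge2$ and every admissible strategy set.

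(i) Under (A3), for every $\delta>0$,

$$\mathbb E\|\bar u-\mathbb E\bar u\|_t\le\frac{c_\delta}{\sqrt N}\exp\big\{(\Gamma(t)^{2/3}+\delta)\mathcal J^{1/3}\big\}.$$

(ii) Under (A3′),

$$\mathbb E\|\bar u-\mathbb E\bar u\|_t\le\frac c{\sqrt N}\exp\big\{c\mathcal J^{1/(2r+1)}\big\}.$$

**Proof.** Apply Proposition 2.1 and Lemma 2.3 with horizon $t$, which does not increase $\mathcal E$ or $\mathcal D$. For $N$ beyond a constant $N_\delta$, Lemma 2.1 gives $\mathcal D\le(2+\delta)\mathcal J$ and $\mathcal E\le c(1+\mathcal J)$. The polynomial factor is absorbed using $\mathcal E^6\le c_\delta\exp\{\delta\mathcal J^{1/(2r+1)}\}$. Since $\delta$ is arbitrary, both bounds follow for such $N$. For $N\le N_\delta$, they follow from $\mathbb E\|\bar u\|^2\le c\mathcal J$. ∎

### 2.3 Generation of Common Noise

Two classical ideas lie behind the construction. Fluctuations of size $N^{-1/2}$ leave an unstable state in a time proportional to $\log N$ [15], and linear feedback over a Gaussian channel gives exponential gains [16]. Here every agent estimates the amplitude of a growing common signal by least squares, and transmits that signal multiplied by its estimate.

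**Theorem 2.2.** Let (A1), (A2) and either (A3) or (A3′) hold. Suppose that $t_0\in(0,T]$, $\chi\in(0,1/2]$ and

$$\kappa\,\Gamma(t_0)^{2r}>\chi^{2r+1}.$$

For all large $N$ there are admissible strategy sets, identical across agents and affine in the observations on $[0,t_0]$, such that

$$\mathcal J_i\le\kappa(\log N)^{2r+1}\ \text{ for all }i,\qquad N^{1/2-\chi}\,\mathbb E\|\bar u-\mathbb E\bar u\|_{t_0}\to\infty.$$

If $\chi=1/2$ and $t_0<T$, they can also be chosen so that the law of $\bar u|_{(t_0,T)}$ converges weakly to any prescribed Borel probability measure on $L^2(t_0,T;\mathbb R^k)$.

**Proof.** Put $\eta_i=Y_i-\int b_i\,dt$. By (6),

$$d\eta_i=\nu\mathcal L\bar\phi\,dt+d\beta_i.\tag{16}$$

We specify $\phi_i$ in terms of $\eta_i$ and check admissibility at the end. Controls vanish wherever they are not specified. We write $\operatorname{sd}$ for standard deviation.

*(a) The signals.* Choose $t_1<t_0$ with $\Gamma(t_1)<\Gamma(t_0)$ and $\kappa\Gamma(t_1)^{2r}>\chi^{2r+1}$. We approximate $\Gamma(t_1)$ by a Riemann sum. By (5) and the continuity of $S$, there are disjoint intervals $I_j=[s_j,s_j']\subset(0,t_1)$, $1\le j\le p$, in increasing order, together with unit vectors $e_j,e_j'$ and numbers $\gamma_j>0$, such that

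$$\langle e_j',\mathcal L(t,s)e_j\rangle\ge\gamma_j\frac{(t-s)^{r-1}}{(r-1)!}\qquad\text{for }s\le t\text{ in }I_j,$$

and $\Sigma=\sum_j\gamma_j^{1/r}|I_j|$ satisfies $\kappa\Sigma^{2r}>\chi^{2r+1}$. These choices do not depend on $N$, and constants in this proof may depend on them. Set

$$\lambda_j=\frac{\gamma_j^{1/r}\chi\log N}\Sigma,\qquad v_j(t)=\frac{\sqrt2\,\lambda_j^{r+1/2}}{\gamma_j}\,e^{\lambda_j(t-s_j)}\mathbf 1_{I_j}(t)\,e_j,$$

$$\theta_j=\mathcal Lv_j,\qquad h_j(t)^2=1+\|\theta_j\|_t^2.$$

For $t\in I_j$, write $y=\lambda_j(t-s_j)$ and $P_r(y)=\int_0^y\frac{z^{r-1}}{(r-1)!}e^{-z}dz$. Then $|\theta_j(t)|\ge\sqrt{2\lambda_j}\,e^yP_r(y)$, and so

$$e^{-2y}h_j(t)^2\ge e^{-2y}\Big(1+\int_0^y2e^{2z}P_r(z)^2dz\Big).$$

The right side is continuous and positive, and tends to one as $y\to\infty$. Therefore

$$h_j(t)\ge ce^{\lambda_j(t-s_j)}\ \text{ on }I_j,\qquad\sum_j\int_{I_j}\frac{|v_j|^2}{h_j^2}dt\le(2+o(1))\frac{(\chi\log N)^{2r+1}}{\Sigma^{2r}}.\tag{17}$$

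*(b) Amplification.* Let $\xi_i^1$ be the first coordinate of $\eta_i(s_1)/\sqrt{s_1}$. These variables are independent and standard normal. On $I_j$, define successively

$$U_i(t)=\pm\xi_i^j+\int_{s_j}^t\langle\theta_j,d\eta_i\rangle,\qquad\phi_i(t)=\frac{v_j(t)U_i(t)}{\nu h_j(t)^2},\qquad\xi_i^{j+1}=\frac{U_i(s_j')}{h_j(s_j')}.$$

The sign is deterministic and common to all agents. By (16), $\bar U$ solves the linear Volterra equation

$$\bar U(t)=\pm\bar\xi^j+n_j(t)+\int_{s_j}^t\big\langle\theta_j,\mathcal L(v_j\bar U/h_j^2)\big\rangle ds,$$

where $n_j$ collects the noise and the effect of earlier controls. Neither $\bar\xi^j$ nor $n_j$ depends on the current sign.

The solution of this equation with constant forcing $1$ is $h_j^2$. Hence $\bar\xi^{j+1}$ equals $\pm h_j(s_j')\bar\xi^j$ plus a variable that does not depend on the sign. Choose the sign so that these two terms have nonnegative covariance. Then $\operatorname{sd}(\bar\xi^{j+1})\ge h_j(s_j')\operatorname{sd}(\bar\xi^j)$. Since $\sum_j\lambda_j|I_j|=\chi\log N$, it follows that

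$$\operatorname{sd}(\bar\xi^{p+1})\ge cN^{\chi-1/2}.$$

Let $l_N=\log\log N$ and $\mu_N=N^{\chi-1/2}/l_N$. The deterministic function $\operatorname{sd}(\bar U(t))/h_j(t)$ starts at $N^{-1/2}$, is continuous on each $I_j$, and has matching values at $s_j'$ and $s_{j+1}$. For large $N$ it therefore reaches $\mu_N$. End the amplification at the first such time, and let $\xi_i$ be the value of $U_i/h_j$ then. The average $\bar\xi$ is centered Gaussian with standard deviation $\mu_N$.

The drift in (16) is the same for all agents. By induction, $U_i-\bar U$ is thus a centered martingale on $I_j$ with

$$\mathbb E|U_i(t)-\bar U(t)|^2=(1-1/N)h_j(t)^2.\tag{18}$$

In particular, $\mathbb E\xi_i^2\le4$.

*(c) Sharing the outcome.* Since $\Gamma(t_1)<\Gamma(t_0)$, (5) provides a bounded function $w$, supported in $[t_1,t_0]$, with $\|\mathcal Lw\|_{t_0}=1$. On this interval use

$$\phi_i=\pm l_N^2\xi_iw.$$

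All controls so far are centered Gaussian, and

$$\mathbb E\|\bar u-\mathbb E\bar u\|_{t_0}\ge cl_N^2\mu_N=cl_NN^{\chi-1/2}.$$

Now let $\chi=1/2$. Agent $i$ computes

$$\zeta_i=\int_{t_1}^{t_0}\langle\mathcal Lw,d\eta_i\rangle=\zeta+\int_{t_1}^{t_0}\langle\mathcal Lw,d\beta_i\rangle.$$

The last integral is standard normal. The common term $\zeta$ is centered Gaussian, and equals $\pm\nu l_N^2\bar\xi$ plus a variable that does not depend on the sign. For a suitable sign, $\operatorname{sd}(\zeta)\ge l_N$. Thus every agent knows the standard normal variable $\zeta/\operatorname{sd}(\zeta)$ up to a mean-square error of at most $l_N^{-2}$.

Given a bounded Lipschitz map $f:\mathbb R\to L^2(t_0,T;\mathbb R^k)$, use $u_i=f(\zeta_i/\operatorname{sd}(\zeta))$ after $t_0$. The law of $\bar u|_{(t_0,T)}$ then converges to the image of the standard normal law under $f$. Such images approximate all finitely supported laws, so they are weakly dense. Once the cost bound is proved for each fixed $f$, a diagonal choice of $f$ gives any prescribed limit.

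*(d) The cost.* By (17) and (18),

$$\mathcal D\le(2+o(1))\frac{(\chi\log N)^{2r+1}}{\Sigma^{2r}},$$

$$\mathbb E\|\bar\phi\|^2\le c\mu_N^2(\log N)^{2r+1}+cl_N^4=o\big((\log N)^{2r+1}\big).$$

To bound the state cost, write

$$X_i(t)-X_i^0(t)=\int_0^t\Phi(t,s)\Big[(B+\widetilde B)\bar u+\Big(B-\frac{\widetilde B}{N-1}\Big)(u_i-\bar u)\Big]ds.$$

For $s\le t$ in $I_j$, the covariance of $\phi_i-\bar\phi$ at times $s$ and $t$ has norm at most

$$\frac{|v_j(s)||v_j(t)|}{h_j(t)^2}\le c\lambda_j^{2r+1}e^{-\lambda_j(t-s)}.$$

Its double integral is $O(\lambda_j^{2r})$. The controls after $t_1$ contribute $O(l_N^4)$. Hence $\sup_t\mathbb E|X_i(t)|^2=o((\log N)^{2r+1})$. Lemma 2.1 and symmetry now give, for large $N$,

$$\mathcal J_i=\mathcal J\le(1+o(1))\frac{(\chi\log N)^{2r+1}}{\Sigma^{2r}}\le\kappa(\log N)^{2r+1}.$$

*(e) Admissibility.* The construction defines square-integrable controls adapted to $\beta$. Substitute $d\eta_i=dY_i-b_idt$ into the rule for $\phi_i$. On $[0,t_0]$ this gives a linear Volterra equation for $\phi_i$, with bounded kernel and forcing adapted to $Y_i$. Its Neumann series shows that $\phi_i$, and hence $\eta_i$, is adapted to $Y_i$ there. The later control is a function of $\eta_i|_{[0,t_0]}$. ∎

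Combining the two theorems solves Problem (PCN).

**Theorem 2.3.** Let (A1) and (A2) hold. Fix $t\in(0,T]$, $y>0$ and $\chi\in(0,1/2]$.

(i) If (A3) holds and $\Gamma(t)>0$, then

$$\lim_{N\to\infty}\frac{\mathcal P_N(t,yN^{\chi-1/2})}{(\log N)^3}=\frac{\chi^3}{\Gamma(t)^2}.$$

In particular,

$$\mathcal P_N(t,y)=(1+o(1))\,\frac{(\log N)^3}{8\left(\int_0^t|H^{-1}F\widetilde BR^{-1/2}|\,ds\right)^2}.$$

(ii) If (A3′) holds, then $\mathcal P_N(t,yN^{\chi-1/2})/(\log N)^{2r+1}$ lies between two positive constants for all large $N$.

**Proof.** Taking logarithms in Theorem 2.1 and letting $\delta\downarrow0$ gives the lower bounds. Theorem 2.2, with $t_0=t$ and $\kappa\downarrow\chi^{2r+1}/\Gamma(t)^{2r}$, gives the upper bounds. ∎

**Remark 2.1.** The constant in (i) does not depend on $A,B,\sigma,Q,M$ or $K$. Although the problem is one of signalling, nonlinear and asymmetric strategies give no advantage at leading order. This contrasts with Witsenhausen's example [12].

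**Remark 2.2.** Theorem 2.1 has no mean-square version. Suppose that $\Gamma(t_0)>0$ for some $t_0<T$. Take $t_1>0$ with $\Gamma(t_1)<\Gamma(t_0)$, and take $w$ as in part (c) above.

Before $t_0$, only agent 1 acts. It uses $\phi_1=(N-1)(\log N)w$ on an event $\mathcal A$ of probability $N^{-3}$ determined by $Y_1(t_1)$. Then $\zeta_i$ equals $(\log N)\mathbf 1_{\mathcal A}$ plus a standard normal variable. After $t_0$, agent $i$ uses $N^{3/2}$ times a fixed unit vector if $\zeta_i>\frac12\log N$, and zero otherwise. Each agent misjudges $\mathcal A$ with probability at most $e^{-(\log N)^2/8}$. All costs therefore stay bounded, while

$$\mathbb E\|\bar u-\mathbb E\bar u\|^2\to T-t_0.$$

The same example shows that invertibility of $I-K$ cannot be dropped. Take $K=I$ and $Q=M=0$, and replace $N^{3/2}$ by $N^3$. The costs tend to zero, while $\mathbb E\|\bar u-\mathbb E\bar u\|\to2\sqrt{T-t_0}$.

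## 3 $\varepsilon$-Nash Equilibrium Analysis

Theorem 3.1 of [1] constructs an approximate equilibrium from the CC system. We now go in the opposite direction. As in the perturbation analysis of [1], the other agents' control processes are held fixed when one agent deviates.

**Definition 3.1.** An admissible strategy set is an *$\varepsilon$-Nash equilibrium* if

$$\mathcal J_i(u_i,\boldsymbol u_{-i})\le\mathcal J_i(u_i',\boldsymbol u_{-i})+\varepsilon$$

for every $i$ and every square-integrable $u_i'$ adapted to the resulting observation of agent $i$.

For deterministic $m\in L^2(0,T;\mathbb R^k)$, let $(X,p)$ solve

$$\dot X=AX+(B+\widetilde B)m,\quad X(0)=x,\qquad\dot p=-A^\top p-QX,\quad p(T)=MX(T).$$

Put $\mathcal G(m)=R(I-K)m+B^\top p$. The equation $\mathcal G(m)=0$ is the CC system of [1, Proposition 2.2], where $p$ is written as $PX+\psi$.

**Lemma 3.1.** Every $\varepsilon$-Nash equilibrium satisfies $\|\mathcal G(\mathbb E\bar u)\|\le c\sqrt\varepsilon$.

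**Proof.** For deterministic $v$, the deviation $u_i+v$ shifts $V_i$ by a deterministic function, so it is allowed. Let $p_i$ solve the equation for $p$ with $\mathbb EX_i$ in place of $X$, and set

$$g_i=R(\mathbb Eu_i-K\mathbb Eu^{(N,-i)})+B^\top p_i.$$

Expanding (3) and integrating by parts gives

$$-\varepsilon\le\mathcal J_i(u_i+v,\boldsymbol u_{-i})-\mathcal J_i(u_i,\boldsymbol u_{-i})\le\int_0^T\langle g_i,v\rangle dt+c\|v\|^2.$$

The choice $v=-g_i/(2c)$ yields $\|g_i\|^2\le4c\varepsilon$. By (4), the average of the $g_i$ is $\mathcal G(\mathbb E\bar u)$. ∎

**Theorem 3.1.** Let (A1)–(A3) hold, and suppose that the CC system has exactly one solution $m^*$. For every $\delta>0$, every $\varepsilon$-Nash equilibrium satisfies

$$\mathbb E\|\bar u-m^*\|\le c\sqrt\varepsilon+\frac{c_\delta}{\sqrt N}\exp\big\{(\Gamma(T)^{2/3}+\delta)\mathcal J^{1/3}\big\}.$$

Consequently, $\mathbb E\|\bar u-m^*\|\to0$ along any sequence of $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$ and $\mathcal J\le\kappa(\log N)^3$, provided $8\kappa\Gamma(T)^2<1$. At bounded cost the rate is $O(\sqrt{\varepsilon_N}+N^{-1/2})$. Under (A3′), convergence holds whenever $\varepsilon_N\to0$ and $\mathcal J=o((\log N)^{2r+1})$.

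**Proof.** The linear part of $\mathcal G$ is the invertible multiplication operator $R(I-K)$ plus a compact operator. It is injective because $m^*$ is unique, so the Fredholm alternative gives a bounded inverse. Lemma 3.1 then yields $\|\mathbb E\bar u-m^*\|\le c\sqrt\varepsilon$. Now apply Theorem 2.1. ∎

**Remark 3.1.** Theorem 2.1 applies under any notion of equilibrium, since it uses only the cost. The identification of the limit uses Definition 3.1. We do not claim that the strategy sets of Theorem 2.2 are equilibria.

## 4 An Illustrative Example

Consider the cash management model of [1, Section 4]. The state $X_i$ is the cash balance of firm $i$, the control $u_i$ is its rate of capital injection, and $V_i$ is the logarithm of its stock price. The relevant parameters are

$$\widetilde B=0.5,\qquad F=2.8,\qquad H=4,\qquad R=1,\qquad K=0,\qquad T=10.$$

The cost there also contains fixed targets for the control and for the terminal balance. By Minkowski's inequality, these change $\sqrt{\mathcal J}$ by at most a constant, so the asymptotics of Section 2 are unaffected.

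Here $\Gamma(t)=0.35t$. By Theorem 2.3, the least cost per firm of making the aggregate injection random by time $t$ is

$$(1+o(1))\frac{(\log N)^3}{0.98\,t^2}.$$

Over the full horizon this is asymptotic to $(\log N)^3/98$. It depends neither on the interest rate nor on the size of the liability risk. Halving the noise in the stock price divides it by four.

For instance, give the firms an average budget of $\frac2{49}(\log N)^3$. For $0<t<5$, the largest attainable fluctuation is

$$\sup_{\boldsymbol u}\mathbb E\|\bar u-\mathbb E\bar u\|_t=N^{-\frac12+\frac12(t/5)^{2/3}+o(1)},$$

which tends to zero. For each $t_0\in(5,10)$, the same budget lets the firms give the aggregate injection on $(t_0,10)$ any limiting law.

## 5 Conclusions

In the partially observed LQ system with control-average coupling, a cost bound alone forces the control average to be asymptotically deterministic. Under (A1)–(A3) with $\Gamma(T)>0$, the threshold is $(\log N)^3/(8\Gamma(T)^2)$ to leading order. Above it, affine strategies let the agents create a common noise from their private observations. For time-invariant systems of relative degree $r$, the threshold has order $(\log N)^{2r+1}$. The constant for $r\ge2$ and the behavior exactly at the threshold remain open.
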